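# A Short Proof That Ridgelets Form a Frame

Claude

*Autonomous unpublished manuscript*

Candès showed that one oscillating activation function, taken at a discrete set of scales, directions, and locations, generates a frame of ridge functions for $L^2$ of a cube. His proof rests on an irregular sampling theorem for entire functions and on a geometric analysis of a measure carried by lines in frequency space. We prove the same theorem, for the same activation functions and the same discretization, with these two parts replaced by

- an $L^2$ estimate for the local minimum and maximum of $|\hat f|$;
- an average over spherical caps.

Beyond calculus and basic integration theory, the proof uses only Fourier inversion and Plancherel's theorem. It gives explicit frame bounds.

## 1. INTRODUCTION

Let $Q=[-1,1]^n$ with $n\ge2$. A neural network with one hidden layer represents a function on $Q$ as a sum of *ridge functions*, each depending on $x$ through a single projection $\langle u,x\rangle$. This paper concerns the theorem of Candès [2, Theorem 4] that a fixed countable family of such functions represents every $f\in L^2(Q)$ stably.

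### 1.1. Discrete Representation

The family consists of the *ridgelets*

$$\psi_\gamma(x)=a^{j/2}\,\psi\big(a^j\langle u,x\rangle-kb\big),\qquad \gamma=(j,u,k), \tag{1}$$

where $u$ ranges over a subset of the unit sphere with mesh proportional to $a^{-j}$. The theorem says that, for suitable $\psi$ and all small $b$, they form a *frame*: the sum $\sum_\gamma|\langle f,\psi_\gamma\rangle|^2$ is comparable to $\|f\|_2^2$. A stable expansion of $f$ in ridgelets then follows from general frame theory [6].

The only earlier proof known to us is the original one, which has three stages. First, the sum over $k$ is replaced by an integral. This leaves $\int|\hat f|^2d\mu$ for a measure $\mu$ carried by lines through the origin. Second, a sampling theorem is derived from the Plancherel–Pólya theorem and a perturbation of the lattice. It applies to measures that give comparable mass to all the cubes of a fine grid. Third, $\mu$ is shown to be such a measure. This requires estimating its mass on truncated cones, inscribing cones in cubes, covering cubes by cones, and treating the cube at the origin separately.

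Other sampling theorems [1, 9, 11] address the second stage, but leave the distribution of $\mu$ to be analyzed. The later systems of Donoho [4] and Grohs [10] do not consist of ridge functions. The frames of Czaja, Manning, Murphy, and Stubbs [3] do, but they are of Gabor type and have a different index set.

### 1.2. Innovations

We compare the sum over directions with an integral on each sphere $|\xi|=t$ separately, and then integrate in $t$. No grid is introduced, so there is no need to fit cones to cubes. The only geometry left is the triangle inequality and the area of a cap. One choice of cap radius gives the upper bound at all scales at once. In the lower bound, a small radial shift removes the need for a separate argument near the origin. This argument, in Section 2.4, is our contribution.

The two lemmas that precede it rest on known ideas, and both are proved in full. Lemma 1 is the first stage of Candès's proof, in a slightly different form. It uses Gallagher's approach to the large sieve [8]. Lemma 2 is a grid-free counterpart of the comparison of minima and maxima in [2, Theorem 5]. Its power series argument goes back to Duffin and Eachus [5] and Duffin and Schaeffer [6]. Expanding about a variable point, so that Plancherel's theorem applies directly, follows Gröchenig [9]; see also [1, Section 2.2]. Local maximal and oscillation functions are familiar from the work of Feichtinger and Gröchenig [7].

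## 2. FRAMES OF RIDGELETS

Functions in $L^2(Q)$ are extended by zero. We put $\hat f(\xi)=\int e^{-i\langle x,\xi\rangle}f(x)\,dx$, so that $\|\hat f\|_2^2=(2\pi)^n\|f\|_2^2$.

Let $\mathbf S$ be the unit sphere of $\mathbf R^n$, with surface measure $dv$. Let $B_v(r)\subset\mathbf S$ be the cap with center $v$ and Euclidean radius $r$; caps may be taken all open or all closed. The area $\sigma(r)$ of $B_v(r)$ does not depend on $v$, and there are constants $c_n,C_n>0$ with

$$c_nr^{n-1}\le\sigma(r)\le C_nr^{n-1},\qquad 0<r\le1.$$

### 2.1. The Discretization

Fix a dilation factor $a>1$ and a coarsest scale $j_0\in\mathbf Z$ with

$$a^{j_0+1}\le\frac{\log2}{2n}. \tag{2}$$

Put $\rho=a^{j_0}$ and $\varepsilon_j=\rho/(2a^j)$. For each $j\ge j_0$, let $\Sigma_j\subset\mathbf S$ be a finite set such that

$$1\le\#\big(\Sigma_j\cap B_v(\varepsilon_j)\big)\le K\qquad\text{for all }v\in\mathbf S, \tag{3}$$

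where $K$ does not depend on $j$. The ridgelets (1) are indexed by

$$\Gamma_d=\{(j,u,k):\ j\ge j_0,\ u\in\Sigma_j,\ k\in\mathbf Z\}.$$

Every discretization allowed in [2, Section 3.2] is of this kind, with $a=a_0$ and $b=b_0$. Indeed, the $j_0$ chosen there satisfies (2), the numbers $\varepsilon_j$ are the same, and (3) follows from the equidistribution property [2, (12)] at the single radius $r=\varepsilon_j$.

### 2.2. Main Result

The hypothesis on the activation function is that of [2, Definition 3].

DEFINITION 1. A function $\psi\in C^1(\mathbf R)$ is *frameable* if

$$\kappa:=\inf_{1\le|s|\le a}\ \sum_{j\ge0}|\hat\psi(a^{-j}s)|^2\,|a^{-j}s|^{-(n-1)}>0 \tag{4}$$

and, for some $C$, some $\alpha>(n-1)/2$, and some $\beta>\alpha+2$,

$$|\hat\psi(s)|\le C|s|^\alpha(1+|s|)^{-\beta}. \tag{5}$$

THEOREM 1 (Candès). *If $\psi$ is frameable, there is $b^*>0$ with the following property. For each $0<b<b^*$ there are constants $A,B>0$ such that*

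$$A\|f\|_2^2\le\sum_{\gamma\in\Gamma_d}|\langle f,\psi_\gamma\rangle|^2\le B\|f\|_2^2\qquad\text{for all }f\in L^2(Q).$$

Fix $f\in L^2(Q)$ and write $F=\hat f$. Since $f$ is integrable, $F$ is bounded and uniformly continuous. Put $w_0(s)=|\hat\psi(s)|^2$ and $w_1(s)=(1+s^2)|\hat\psi(s)|^2$, and define

$$E_i=\sum_{j\ge j_0}\int_{\mathbf R}w_i(a^{-j}t)\sum_{u\in\Sigma_j}|F(tu)|^2\,dt,\qquad i=0,1.$$

Clearly $E_0\le E_1$. We begin by removing the location parameter.

LEMMA 1. *If $E_1<\infty$, then for every $b>0$,*

$$\Big|\,2\pi b\sum_{\gamma\in\Gamma_d}|\langle f,\psi_\gamma\rangle|^2-E_0\Big|\le bE_1.$$

*Proof.* Fix $j$ and $u$. By (5), $(1+|s|)\hat\psi(s)$ belongs to $L^1\cap L^2$. Fourier inversion for $\psi$ and Fubini's theorem give $\langle f,\psi_{(j,u,k)}\rangle=g(kb)$, where

$$g(y)=\frac{a^{j/2}}{2\pi}\int_{\mathbf R}F(a^jsu)\,\overline{\hat\psi(s)}\,e^{isy}\,ds$$

is of class $C^1$. For $y$ in $I_k=[kb,(k+1)b]$,

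$$\big||g(kb)|^2-|g(y)|^2\big|\le\int_{I_k}2|gg'|\le\int_{I_k}\big(|g|^2+|g'|^2\big).$$

Integrating over $y\in I_k$ and summing over $k$, we get

$$\Big|\,b\sum_k|g(kb)|^2-\|g\|_2^2\Big|\le b\big(\|g\|_2^2+\|g'\|_2^2\big).$$

By Plancherel's theorem and the substitution $t=a^js$, the numbers $2\pi\|g\|_2^2$ and $2\pi(\|g\|_2^2+\|g'\|_2^2)$ are the $(j,u)$ terms of $E_0$ and $E_1$. Multiply by $2\pi$ and sum over $j$ and $u$. ∎

It is therefore enough to find $A',B'>0$, independent of $f$, such that

$$E_0\ge A'\|F\|_2^2\qquad\text{and}\qquad E_1\le B'\|F\|_2^2. \tag{6}$$

Lemma 1 then gives Theorem 1 with

$$b^*=\frac{A'}{B'},\qquad A=(2\pi)^{n-1}\,\frac{A'-bB'}{b},\qquad B=(2\pi)^{n-1}\,\frac{(1+b)B'}{b}. \tag{7}$$

### 2.3. Local Minima and Maxima

Let $\delta=\dfrac{3\log2}{4n}$, so that (2) reads $a\rho\le 2\delta/3$. Define the continuous functions

$$m(\xi)=\min_{|h|\le\delta}|F(\xi+h)|,\qquad M(\xi)=\max_{|h|\le\delta}|F(\xi+h)|.$$

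LEMMA 2. *We have $\|m\|_2\ge\frac14\|F\|_2$ and $\|M\|_2\le2\|F\|_2$.*

*Proof.* The series $e^{-i\langle x,h\rangle}=\sum_\nu(-ih)^\nu x^\nu/\nu!$, taken over multi-indices $\nu$, converges uniformly for $x\in Q$. Inserting it in the integral defining $F(\xi+h)$ shows that, for $|h|\le\delta$,

$$|F(\xi+h)-F(\xi)|\le G(\xi):=\sum_{\nu\ne0}\frac{\delta^{|\nu|}}{\nu!}\,\big|\widehat{x^\nu f}(\xi)\big|.$$

Since $|x^\nu|\le1$ on $Q$, Plancherel's theorem gives $\|\widehat{x^\nu f}\|_2\le\|F\|_2$. Hence

$$\|G\|_2\le(e^{n\delta}-1)\|F\|_2=(2^{3/4}-1)\|F\|_2\le\tfrac34\|F\|_2.$$

Now take $L^2$ norms in $|F|\le m+G$ and $M\le|F|+G$. ∎

### 2.4. Proof of the Main Result

For a given $u$, the centers $v$ with $u\in B_v(r)$ form a set of area $\sigma(r)$. Thus, for every $r>0$,

$$\sum_{u\in\Sigma_j}|F(tu)|^2=\frac1{\sigma(r)}\int_{\mathbf S}\ \sum_{u\in\Sigma_j\cap B_v(r)}|F(tu)|^2\,dv. \tag{8}$$

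The two inequalities in (6) come from two choices of $r$. All terms below are nonnegative, so sums and integrals may be interchanged. We write $L=(2/\rho)^{n-1}$.

*The lower bound.* Let $t\ge\rho$, and let $l\ge j_0$ be the integer with $a^l\le t<a^{l+1}$. For $j\ge l$, take $r=\varepsilon_j$. By (3), each cap $B_v(r)$ contains some $u\in\Sigma_j$, and for this $u$,

$$|tu-(t-\rho)v|\le t\varepsilon_j+\rho\le\tfrac12a\rho+\rho\le\delta.$$

So $|F(tu)|\ge m((t-\rho)v)$, and (8) gives

$$\sum_{u\in\Sigma_j}|F(tu)|^2\ge\frac{L}{C_n}\,a^{j(n-1)}\int_{\mathbf S}m\big((t-\rho)v\big)^2\,dv. \tag{9}$$

Condition (4) at the point $s=a^{-l}t$ gives

$$\sum_{j\ge l}a^{j(n-1)}w_0(a^{-j}t)\ge\kappa\,t^{n-1}\ge\kappa\,(t-\rho)^{n-1}.$$

Multiply (9) by $w_0(a^{-j}t)$, sum over $j\ge l$, and integrate over $t\ge\rho$. In polar coordinates with radius $t-\rho$, we obtain

$$E_0\ge\frac{\kappa L}{C_n}\int_\rho^\infty\!\!\int_{\mathbf S}m\big((t-\rho)v\big)^2(t-\rho)^{n-1}\,dv\,dt=\frac{\kappa L}{C_n}\,\|m\|_2^2. \tag{10}$$

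*The upper bound.* Let $t\ne0$ and $j\ge j_0$, and take $r=\dfrac{\rho}{2(a^j+|t|)}$. Since $r\le\varepsilon_j$, each cap $B_v(r)$ contains at most $K$ points $u\in\Sigma_j$. Each of them satisfies $|tu-tv|\le\rho/2\le\delta$, so $|F(tu)|\le M(tv)$. Now (8) gives

$$\sum_{u\in\Sigma_j}|F(tu)|^2\le\frac{KL}{c_n}\,(a^j+|t|)^{n-1}\int_{\mathbf S}M(tv)^2\,dv. \tag{11}$$

The exponents $p=2\alpha-n+1$ and $q=2(\beta-\alpha-1)$ are positive, and (5) yields

$$\Big(1+\frac1{|s|}\Big)^{n-1}w_1(s)\le\frac{C^2|s|^p}{(1+|s|)^{p+q}}\le C^2\min\big(|s|^p,|s|^{-q}\big).$$

Setting $s=a^{-j}t$ and summing two geometric series, we find

$$\sum_{j\in\mathbf Z}(a^j+|t|)^{n-1}w_1(a^{-j}t)\le H|t|^{n-1},\qquad H=\frac{C^2}{1-a^{-p}}+\frac{C^2}{1-a^{-q}}.$$

Multiply (11) by $w_1(a^{-j}t)$, sum over $j\ge j_0$, and integrate over $t\in\mathbf R$. This gives

$$E_1\le\frac{KHL}{c_n}\int_{\mathbf R}\int_{\mathbf S}M(tv)^2|t|^{n-1}\,dv\,dt=\frac{2KHL}{c_n}\,\|M\|_2^2. \tag{12}$$

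By (10), (12), and Lemma 2, the inequalities (6) hold with $A'=\kappa L/(16C_n)$ and $B'=8KHL/c_n$. Theorem 1 is proved. ∎

## 3. DISCUSSION

### 3.1. Quantitative Remarks

Formula (7) gives the explicit threshold

$$b^*=\frac{c_n}{C_n}\cdot\frac{\kappa}{128\,KH},$$

and the upper frame bound holds for every $b>0$. The constants $A$ and $B$ depend only on $\psi,a,b,n,K$, and $j_0$. In the setting of [2], $j_0$ is determined by $a$ and $n$, and $K$ is the equidistribution constant $K_n$, so the dependence is the one asserted there. We have not tried to optimize the constants, and the ratio $B/A$ obtained here is far from 1.

### 3.2. Weaker Hypotheses

The proof uses somewhat less than [2] assumes. Equidistribution is needed only at the radius $\varepsilon_j$, and (4) only for positive $s$.

The condition $\beta>\alpha+2$ can be relaxed to $\beta>\alpha+1$, with $\psi$ merely continuous. In that case $q$ is still positive, $\hat\psi\in L^1$, and $(1+|s|)\hat\psi\in L^2$. The function $g$ of Lemma 1 is then locally absolutely continuous with $g,g'\in L^2$, which is all that its proof requires.
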